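# Exploding Variance Is Undecidable in Infinite Limits of Convolutional Networks with Correlated Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatially correlated weight priors let infinitely wide convolutional networks keep correlations that independent weights lose. To use such a prior in many layers, one must scale it so that the activation variance neither explodes nor vanishes. We ask whether this scale can be computed, for bias-free ReLU networks with circular padding and the same prior in every layer. Let $S_{\max}$ be the peak of the filter's expected power spectrum. For any image with energy at that peak, the growth rate of the variance lies between $S_{\max}/2$ and $S_{\max}$. We prove that, in the worst case, no algorithm improves on this factor of two. For every $\varepsilon>0$ we construct one prior, on one finite image size, for which it is undecidable whether an integer image has growth rate at most $(\frac12+\varepsilon)S_{\max}$ or at least $(1-\varepsilon)S_{\max}$. It is also undecidable whether the normalised variances converge with depth. The prior has computable entries and filters as large as the image. On specially constructed images, its kernel recursion simulates a counter machine.

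## 1 Introduction

Infinite width limits turn questions about random neural networks into questions about deterministic recursions. One of their main uses is choosing the scale of the weights. For ReLU networks with independent weights, each layer multiplies the variance of the activations by a known constant, and the initialisation of He et al. (2015) sets that constant to one.

Garriga-Alonso and van der Wilk (2021) extended the infinite limit of convolutional neural networks (CNNs) to filters with an arbitrary spatial covariance. In their recursion, the variance at one location depends on the correlations between locations in the previous layer. This dependence is what keeps weight sharing visible in the limit. It also means that the variances no longer evolve on their own, which leads to two questions:

1. How closely does the weight covariance determine the rate at which the variance grows with depth?
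2. Can an algorithm that is also given the image determine the rate more closely?

We answer both for bias-free ReLU networks with circular padding and a single prior shared by all layers. The answer to the first is "to within a factor of two", provided the image has energy at the peak of the filter's power spectrum. For non-negative covariances the rate is known exactly. These facts are elementary.

Our main result is that the answer to the second question is "no" in the worst case. There is a fixed covariance for which distinguishing the two ends of the elementary range, up to an arbitrarily small margin, is as hard as the halting problem. Its filters are as large as the image, and the hard images are specially constructed.

Networks with designed weights have long been known to simulate computers. Here every weight has mean zero and is drawn afresh in each layer, and all channels are exchangeable. The program is stored entirely in the spatial correlations of the prior.

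## 2 Variance Growth and the Power Spectrum

We begin with what holds for every prior. Locations form a finite torus $G=\mathbb Z_{F_1}\times\dots\times\mathbb Z_{F_D}$, and the image $X\in\mathbb R^G$ has one channel. Convolutions have stride one and no bias, and the nonlinearity is $\phi(z)=\sqrt2\max(0,z)$. Filters are independent over layers and pairs of channels, with covariance $\Sigma$ divided by the number of incoming channels. We index $\Sigma$ by $G\times G$, padding smaller filters with zeros.

For a single image, the infinite width recursion of Garriga-Alonso and van der Wilk (2021) reads

$$
K^{(\ell)}_{q,q'}=\sum_{p,p'}\Sigma_{p,p'}V^{(\ell-1)}_{q-p,\,q'-p'},\qquad V^{(0)}=XX^\top,\qquad V^{(\ell)}=\mathcal R(K^{(\ell)}). \tag{1}
$$

Here $\mathcal R(K)=\mathbb E[\phi(Z)\phi(Z)^\top]$ for $Z\sim\mathcal N(0,K)$. Writing $\rho_{q,q'}$ for the correlations of $K$, Cho and Saul (2009) give

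$$
\mathcal R(K)_{q,q'}=\sqrt{K_{q,q}K_{q',q'}}\;\kappa(\rho_{q,q'}),\qquad
\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}. \tag{2}
$$

We have $\kappa'(\rho)=\frac12+\frac1\pi\arcsin\rho$. Thus $\kappa(\rho)$ equals $\frac1\pi+\frac\rho2$ plus a series of even powers with positive coefficients. Also $\kappa(1)=1$ and $\kappa(\rho)-\rho=\kappa(-\rho)\ge0$. With the Schur product theorem, these give

$$
\operatorname{diag}\mathcal R(K)=\operatorname{diag}K,\qquad \mathcal R(K)\succeq K/2,\qquad \mathcal R(K)\ge K\ \text{ entrywise}. \tag{3}
$$

For a character (frequency) $\omega$ of $G$, define the *energy* of a covariance and the *power spectrum* of the prior by

$$
\widehat K(\omega)=\frac1{|G|^2}\sum_{q,q'}K_{q,q'}\overline{\omega(q)}\,\omega(q'),\qquad S(\omega)=|G|^2\,\widehat\Sigma(\omega).
$$

Both are non-negative, and (1) implies $\widehat K^{(\ell)}=S\,\widehat V^{(\ell-1)}$. The mean variance of layer $\ell$ is $v_\ell=|G|^{-1}\operatorname{tr}K^{(\ell)}=\sum_\omega\widehat K^{(\ell)}(\omega)$. Its lower and upper growth rates are

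$$
\underline\lambda(X)=\liminf_{\ell}v_\ell^{1/\ell},\qquad \overline\lambda(X)=\limsup_\ell v_\ell^{1/\ell}.
$$

Multiplying $\Sigma$ by a constant multiplies both rates by that constant. Finding the right scale therefore amounts to finding the growth rate. Let $S_{\max}=\max_\omega S(\omega)$. We say that $X$ *excites the peak* if it has a non-zero Fourier coefficient at a maximiser of $S$.

**Proposition 1.** *Always $\overline\lambda(X)\le S_{\max}$. If $X$ excites the peak, then $\underline\lambda(X)\ge S_{\max}/2$. If $v_1>0$, then $\underline\lambda(X)\ge S(0)=\sum_{p,p'}\Sigma_{p,p'}$.*

*Proof.* We use the three parts of (3) in turn. The nonlinearity preserves total energy, so $v_{\ell+1}\le S_{\max}v_\ell$. It keeps at least half the energy at each frequency, so $\widehat K^{(\ell+1)}\ge\frac12S\widehat K^{(\ell)}$. It does not decrease the energy at frequency zero. That energy is positive in $V^{(1)}$ when $v_1>0$, because $V^{(1)}$ is then non-zero with non-negative entries. ∎

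**Independence.** For diagonal $\Sigma$ the spectrum is constant, and $v_{\ell+1}=(\operatorname{tr}\Sigma)v_\ell$. This recovers the rule of He et al. (2015).

**Positive correlations.** If $\Sigma$ has non-negative entries, then $S_{\max}=S(0)$. The growth rate is then exactly the sum of the entries of $\Sigma$ whenever $v_1>0$. This covers mean-pooling and the exponential and Matérn priors, and agrees with the normalisation proposed by Schneider (2020).

**Negative correlations.** On $G=\mathbb Z_2$, take a filter that is a Gaussian multiple of $(1,-1)$. The two pre-activations are always opposite. The ReLU moves half their energy to frequency zero, where the next filter removes it. The rate is $S_{\max}/2$ for every non-constant image.

## 3 Variance Growth with General Correlations

Different priors attain the two ends of the range in Proposition 1. We now show that a single prior can approach either end, depending on the outcome of an arbitrary computation. Call $(K^{(\ell)}_{q,q}/v_\ell)_{q\in G}$ the *variance profile* of layer $\ell$.

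**Theorem 2.** *Let $\mathcal H\subseteq\mathbb N$ be recursively enumerable and let $\varepsilon\in(0,\frac1{10}]$ be rational. There exist a torus $G=\mathbb Z_k\times\mathbb Z_n$, a covariance $\Sigma$ on $G$ with computable entries and $S_{\max}=1$, and a computable sequence of non-negative integer images $X_j$, each exciting the peak, such that:*

- *if $j\in\mathcal H$, then $\underline\lambda(X_j)\ge1-\varepsilon$ and the variance profile converges as $\ell\to\infty$;*
- *if $j\notin\mathcal H$, then $\overline\lambda(X_j)\le\frac12+\varepsilon$ and the variance profile does not converge.*

The integers $k$ and $n$ are coprime, so the theorem also holds for one-dimensional signals.

**Corollary 3.**

*(a) There is a fixed computable prior for which no algorithm decides whether the variance of an integer image explodes or vanishes, even given the promise that one of the two happens exponentially fast. For the same prior, convergence of the variance profile is undecidable.*

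*(b) For images that excite the peak, $S_{\max}/\sqrt2$ estimates $\overline\lambda$ to within a factor $\sqrt2$. For each $1\le r<\sqrt2$, there is a computable prior for which no algorithm achieves the factor $r$ on all such integer images.*

*Proof.* Take $\mathcal H$ undecidable. For (a), take $\varepsilon=\frac1{10}$ and the prior $\frac32\Sigma$. The rate is then at least $1.35$ or at most $0.9$. For (b), the first statement is Proposition 1. For the second, take $\varepsilon$ with $r^2(\frac12+\varepsilon)<1-\varepsilon$. An estimate within a factor $r$ would decide $\mathcal H$. ∎

### 3.1 How a Prior Computes

We describe the construction informally here. Appendices A to C contain the proof.

Each row of the image carries a pattern in its own band of horizontal frequencies. The prior keeps each pattern in its row. With one exception, it amplifies the pattern by exactly the amount that the ReLU removes.

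The removed energy reappears at other frequencies, and the prior passes a small part of it to the other rows. We call this part the *signal*. A signal at frequency zero makes the ReLU more nearly linear, so the receiving pattern grows. A signal spread over many unrelated frequencies makes the receiving pattern decay. By mixing the two, the strongest row can set the growth rate of every other row.

In logarithmic coordinates, the rows then run a race in which the leader sets everyone's speed. Distances behind the leader store counters, and changes of leader execute instructions. Each change of leader causes a bounded error. The program multiplies all stored distances at every step, so the relative errors are summable.

The exceptional row has a gain close to two. While the machine runs, signals hold the fraction of its energy that survives the ReLU near one half. If the machine halts, this row is released, and almost all its energy survives. This produces the sharp factor of two.

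### 3.2 Scope

Theorem 2 is a worst-case result, with the width taken to infinity before the depth. The torus is very large, and the filters cover it. The entries of $\Sigma$ are computable reals, which we do not claim are rational. We make no claim about generic images, $3\times3$ filters or zero padding.

## 4 Related work

The study of kernel recursions at large depth goes back to Poole et al. (2016) and Schoenholz et al. (2017), and proceeds through fixed points and their stability. Combette et al. (2026) give a recent treatment. Xiao et al. (2018) developed the theory for CNNs with periodic boundaries, including the Fourier analysis that we use. They allow the variance to differ across a filter, but their Gaussian weights are independent. Theorem 2 shows that, for general covariances, no algorithmic criterion decides convergence for all inputs.

Correlated filters have also been proposed for finite networks. Weiler et al. (2018) adapt the rule of He et al. to filters expanded in a fixed basis, and Trockman et al. (2022) model the covariance of trained filters. The work closest to our question is Schneider (2020), who computes variance growth when weights and inputs are either uncorrelated or perfectly correlated. We know of no earlier undecidability result for the recursion (1).

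With designed weights, recurrent networks simulate Turing machines (Siegelmann and Sontag, 1995), and their stability is undecidable (Blondel et al., 2001). Bournez et al. (2026) obtain universality by iterating a ReLU network of width four. Those constructions choose individual weights, whereas (1) only offers the second moments of a translation-equivariant layer.

Our counter machine uses established ideas. Computation with piecewise constant velocities is due to Asarin et al. (1995). Ever longer periods of dominance by successive species are familiar from May and Leonard (1975). Andrade et al. (2022) proved replicator dynamics Turing complete, and Hirota (2026) runs a two-counter machine in their logarithmic coordinates. Baeumer and Kresin (2026) prove stationarity undecidable for ReLU Hawkes processes, also using a large scale to control errors. Our contribution is to realise such dynamics with one Gaussian filter prior, at a gap that matches Proposition 1.

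## 5 Conclusion

Correlating the weights makes the variances of an infinitely wide CNN depend on its spatial correlations. For bias-free ReLU networks with circular padding, this has three consequences for scaling a repeated prior:

1. Non-negative covariances have an explicit critical scale, given by the sum of their entries.
2. Every covariance determines the growth rate to within a factor of two, on images that excite the peak.
3. In the worst case, no algorithm improves this factor or decides whether the variance profile has an infinite depth limit.

It remains open whether the third statement holds for small filters or for open sets of images.

## A The prior and its reduced recursion

We choose parameters in this order: a speed table, a set of large primes, a small rational $\eta>0$, and the image. Unless stated otherwise, constants in $O(\cdot)$ may depend on $\varepsilon$, the table and the primes, but not on $\eta$, the image or the layer. We write $|\cdot|$ for the $\ell_1$ norm, and a superscript $+$ for the next layer. The normalisation $S_{\max}=1$ is imposed at the end.

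### A.1 Definition of the prior

A *speed table* has $k$ rows, identified with $\mathbb Z_k$. Two are distinguished: the halting row $\mathsf h$ and the fast row $\star$. All rows other than $\star$ are *ordinary*.

For distinct ordinary rows $a,b$, the table specifies $D_a(b)\in\{-1,0,1,2,4\}$, with $D_{\mathsf h}(b)=1$. For ordinary $a\ne\mathsf h$, we also put $D_a(\star)=\varepsilon$ and $D_a(a)=0$. For ordinary rows, write $a\to b$ if $D_a(b)=-1$ and $D_b(a)>0$.

Choose distinct primes $N_x$, one for each row, and $N'_a$, one for each ordinary row. All exceed a large number $Q>k$, and $n$ is their product. By the Chinese remainder theorem, a column $y\in\mathbb Z_n$ has coordinates $u_x\in\mathbb Z_{N_x}$ and $z_a\in\mathbb Z_{N'_a}$.

We use the following disjoint bands of characters of $\mathbb Z_n$, where $a$ is ordinary:

- $B_a$: characters that depend only on $(u_a,z_a)$, and non-trivially on $u_a$;
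- $H_a$: non-trivial characters that depend only on $z_a$;
- $B_\star$: non-trivial characters that depend only on $u_\star$;
- $\{0\}$: the trivial character.

Let $P_B$ be the orthogonal projection onto the band $B$. It is a real circulant matrix. The rows of a filter are independent, and filter row $p\in\mathbb Z_k$ has covariance

$$
\Sigma_0=\frac1n\sum_{a\ne\star}s_aP_{B_a}+s_\star\psi\psi^\top,\qquad
\Sigma_p=\frac\eta n\Big(P_{\{0\}}+\sum_{a\ne\star}\gamma_a(a+p)P_{H_a}\Big)\quad(p\ne0), \tag{4}
$$

where $\psi=P_{B_\star}\delta_0$. The gains $s_x\in[1,2]$ and $0\le\gamma_a(b)=O(1)$ are chosen below.

The spectrum $S$ depends only on the horizontal frequency. It equals $s_x$ on $B_x$ and is $O(\eta)$ elsewhere.

Row $x$ of each image is a positive integer $I_x$ times the indicator of $\{u_x=0,\ z_x=0\}$. For $x=\star$, the condition on $z_x$ is omitted.

### A.2 Reduction to amplitudes

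Let $\varphi_N(0)=1$, and $\varphi_N(u)=-1/(N-1)$ for $u\ne0$. Let $\mathbf J$ be the $n\times n$ all-ones matrix, and define

$$
\mathbf C_a(y,y')=\mathbb 1[z_a=z'_a]\,\varphi_{N_a}(u_a-u'_a),\qquad \mathbf H_a(y,y')=\varphi_{N'_a}(z_a-z'_a),
$$

$$
\mathbf C_\star=\zeta\zeta^\top,\qquad \zeta(y)=\sqrt{N_\star-1}\;\varphi_{N_\star}(u_\star).
$$

The matrices $\mathbf C_x$, $\mathbf H_a$ and $\mathbf J$ have unit energy, spread uniformly over $B_x$, $H_a$ and $\{0\}$ respectively.

**Lemma 4.** *At every layer, the covariance within row $x$ has the form*

$$
K_x=t_x\mathbf C_x+w_{x,0}\mathbf J+\sum_{a\ne\star}w_{x,a}\mathbf H_a
$$

*with non-negative coefficients. Let $\tau_x$, $\nu_{x,0}$ and $\nu_{x,a}$ be the energies of $\mathcal R(K_x)$ in $B_x$, $\{0\}$ and $H_a$, viewed as functions of $(t_x,w_x)$. Then*

$$
t_x^+=s_x\tau_x,\qquad w^+_{x,0}=\eta\sum_{x'\ne x}\nu_{x',0},\qquad w^+_{x,a}=\eta\sum_{x'\ne x}\gamma_a(a+x-x')\,\nu_{x',a}. \tag{5}
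$$

*At layer one, $t_x$ is a fixed positive computable multiple of $I_x^2$, and $|w|=O(\eta\max_xt_x)$.*

*Proof.* Since filter rows are independent, the within-row blocks in (1) depend only on the within-row blocks $V_x$ of the previous layer. A filter row with covariance $P_B/n$ turns $V_x$ into the circulant matrix with energy $\mathbb 1_B\widehat V_x$. One with covariance $\psi\psi^\top$ turns it into $P_{B_\star}V_xP_{B_\star}$.

Suppose $K_x$ has the stated form, and let $V_x=\mathcal R(K_x)$. We check each band.

- For $x'\ne x$, the matrix $V_x$ does not depend on $u_{x'}$ or $u'_{x'}$. It has no energy in $B_{x'}$.
- It is invariant under multiplying $z_a$ and $z'_a$ by a common unit. Its energy is therefore uniform on $H_a$.
- For ordinary $x$, it is circulant. It depends on $u_x-u'_x$ only when $z_x=z'_x$, and then only through whether $u_x=u'_x$. Its energy is therefore uniform on $B_x$.
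- For $x=\star$, it depends on $u_\star$ and $u'_\star$ only through whether each is zero. Hence $P_{B_\star}V_\star P_{B_\star}$ is a multiple of $\zeta\zeta^\top$.

This proves the induction step and (5). For layer one, an ordinary image row $x$ has uniform energy on $B_x\cup H_x\cup\{0\}$ and none elsewhere. The fast image row is a linear combination of $\zeta$ and a constant. The claims follow in the same way. ∎

We call $t$ the *amplitudes* and $w$ the *signals*, and abbreviate the signal update to $w^+=\eta\,\Phi(t,w)$.

### A.3 Energy retained by the nonlinearity

In this subsection, $(t,w)$ denotes the amplitude and signals of one row. Define its *retention* by $M_x(t,w)=\tau_x(t,w)/t$. Let $g_x=M_x(1,0)$, and set

$$
s_a=1/g_a\quad(a\ne\star),\qquad s_\star=2-\varepsilon .
$$

**Lemma 5.** *The functions $\tau_x$ and $\nu_{x,\cdot}$ are Lipschitz and homogeneous of degree one, and $\frac12\le M_x\le1$. The retention extends continuously to $t=0$, $w\ne0$, and is $\frac12$-Hölder near such points. If $w$ has only the components $w_0$ and $w_a$, with $a\ne x$, and $\theta=w_0/|w|$, then*

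$$
M_x(0,w)=\mu_a(\theta):=\frac1{N'_a}+\Big(1-\frac1{N'_a}\Big)\kappa'\Big(\theta-\frac{1-\theta}{N'_a-1}\Big). \tag{6}
$$

*Proof.* The derivative of an entry of (2) with respect to $K_{y,y'}$ is $\kappa'(\rho)$. Its derivative with respect to $K_{y,y}$ is $\sqrt{K_{y',y'}/K_{y,y}}\,\sqrt{1-\rho^2}/(2\pi)$. On the simplex $t+|w|=1$, the diagonal of $K_x$ is bounded away from zero, because $\zeta$ never vanishes. The gradients are therefore bounded and $\frac12$-Hölder there.

Homogeneity then gives the Lipschitz property. The formula $M_x(t,w)=\int_0^1\partial_t\tau_x(rt,w)\,dr$ gives the extension and its regularity.

The bound $M_x\ge\frac12$ follows from (3). For the upper bound, the energy of a random vector $Z$ at all frequencies involving $u_x$ is $\frac12\mathbb E(Z_y-Z_{y'})^2$. Here $y$ is uniform, and $y'$ is obtained by resampling $u_x$. This quantity equals $t$ before the nonlinearity, and by (3) it does not increase.

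Finally, at $t=0$,

$$
\partial_t\mathcal R(K_x)_{y,y'}=\kappa'(\rho)\,\mathbf C_x(y,y')+\frac{\sqrt{1-\rho^2}}{2\pi}\big(\mathbf C_x(y,y)+\mathbf C_x(y',y')\big),
$$

where $\rho=\theta+(1-\theta)\varphi_{N'_a}(z_a-z'_a)$. Each of the last two summands is independent of $u_x$ or of $u'_x$, so it contributes nothing to $B_x$. The first is a product of functions of different coordinates. It contributes the mean of $\kappa'(\rho)$, which is (6). ∎

The next lemma determines whether a signal helps or hinders an ordinary row, at every signal strength. Put $g=1-1/\pi$. For an ordinary row $b$, define the *share* and *strength* of a non-zero signal by

$$
\theta=\frac{w_0+w_b}{|w|},\qquad \chi=\frac{|w|}{t+|w|}.
$$

**Lemma 6.** *As $Q\to\infty$, we have $g_b\to g$ and, uniformly in $(t,w)$,*

$$
\chi\Big(\frac\theta2-\frac1\pi-o(1)\Big)\le M_b(t,w)-g_b\le\chi\big(\kappa'(\theta)-g+o(1)\big).
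$$

*Proof.* Put $\sigma=t+|w|$ and $W=w_0+w_b+\sum_{a\ne b}w_a\varphi_{N'_a}(z_a)$, with independent uniform $z_a$. Summing the Fourier coefficients over $B_b$ gives

$$
\tau_b=\Big(1-\frac1{N_b}\Big)\sigma\,\mathbb E\left[\kappa\Big(\frac{W+t}\sigma\Big)-\kappa\Big(\frac{W-t/(N_b-1)}\sigma\Big)\right].
$$

Outside an event of probability at most $k/Q$, all the $\varphi_{N'_a}(z_a)$ have modulus at most $1/Q$. The gradient of $(c,\sigma)\mapsto\sigma\kappa(c/\sigma)$ is a continuous function of $c/\sigma\in[-1,1]$. Hence the gradient of $\tau_b$ converges uniformly to that of

$$
\tau^\infty=\sigma\left[\kappa\Big(\frac{w_0+w_b+t}\sigma\Big)-\kappa\Big(\frac{w_0+w_b}\sigma\Big)\right]
=t\int_0^1\kappa'\big((1-\chi)r+\chi\theta\big)\,dr.
$$

Taking $w=0$ gives $g_b\to g$. The function $(\tau_b-g_bt)-(\tau^\infty-gt)$ has gradient $o(1)$, and vanishes both when $t=0$ and when $w=0$. Its modulus is therefore at most $o(1)\min(t,|w|)$, and $\min(t,|w|)\le2t\chi$.

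Since $\kappa'$ is convex on $[0,1]$,

$$
\chi(\theta-r)\kappa''(r)\le\kappa'\big((1-\chi)r+\chi\theta\big)-\kappa'(r)\le\chi\big(\kappa'(\theta)-\kappa'(r)\big).
$$

Integrating over $r\in[0,1]$ finishes the proof, since $\int\kappa'=g$, $\int\kappa''=\frac12$ and $\int r\kappa''(r)\,dr=\frac1\pi$. ∎

**Lemma 7.** *As $Q\to\infty$, we have $g_\star\to1$. For large $Q$, $M_\star(t,w)\ge\frac23$ whenever $w$ has only the component $w_0$.*

*Proof.* By continuity we may assume $t>0$. The Gaussian row takes two values: $Z_1$ where $u_\star=0$, and $Z_0$ elsewhere. Their variances are $\sigma_1^2=w_0+(N_\star-1)t$ and $\sigma_0^2=w_0+t/(N_\star-1)$. Their covariance is $\rho\sigma_0\sigma_1=w_0-t$. Thus

$$
M_\star=\frac{\mathbb E(\phi(Z_1)-\phi(Z_0))^2}{\mathbb E(Z_1-Z_0)^2}
=1-\frac{2\sigma_0\sigma_1\kappa(-\rho)}{\sigma_0^2+\sigma_1^2-2\rho\sigma_0\sigma_1}.
$$

If $\rho\ge0$, convexity gives $\kappa(-\rho)\le(1-\rho)/\pi$. The denominator is at least $2\sigma_0\sigma_1(1-\rho)$, so $M_\star\ge1-1/\pi>\frac23$.

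If $\rho<0$, then $w_0<t$, and $M_\star\ge1-2\sigma_0/\sigma_1\ge1-\sqrt{8/(N_\star-1)}$. This case includes $w=0$. ∎

## B Proof that the amplitudes follow the speed table

### B.1 Choice of the gains

For ordinary $a$ and $b\ne a$, define a target share by

$$
s_b\,\mu_a(\theta_{ab})=e^{-D_a(b)/15},
$$

except that $\theta_{\mathsf h\star}=1$.

The function $\mu_a$ is smooth on $(0,1)$ with positive derivative, and tends uniformly to $\kappa'$ as $Q\to\infty$. The limiting targets for $\mu_a$ are $ge^{-D/15}\in[0.52,0.73]$ and $e^{-\varepsilon/15}/(2-\varepsilon)$. All lie in $(\frac12,1)$, so for large $Q$ each equation has a unique solution in $(0,1)$.

Let $b$ be ordinary. If $D_a(b)=-1$, then $\theta_{ab}>0.65>2/\pi$ for large $Q$, because $\kappa'(0.65)<0.726<ge^{1/15}$. If $D_a(b)>0$, then $\kappa'(\theta_{ab})<g-0.04$ for large $Q$.

Fix $Q$ so large that Lemma 7 applies, that $g_\star\ge1-\varepsilon/2$, that $s_a<1.5$ for ordinary $a$, and that Lemma 6 gives the following. There is $c>0$ such that, whenever the signal in an ordinary row $b$ has share within $c$ of $\theta_{ab}$,

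$$
s_bM_b\ge1+c\chi\quad\text{if }D_a(b)=-1,\qquad\quad s_bM_b\le1-c\chi\quad\text{if }D_a(b)>0. \tag{7}
$$

Let $\alpha_a$ and $\beta_a$ be the energies of $\mathcal R(\mathbf C_a)$ in $\{0\}$ and $H_a$. Both are positive, because the quadratic coefficient of $\kappa$ is positive and products of two characters in $B_a$ cover both bands. Put

$$
\gamma_a^0(b)=\frac{\alpha_a}{\beta_a}\cdot\frac{1-\theta_{ab}}{\theta_{ab}}.
$$

We take $\gamma_{\mathsf h}=\gamma^0_{\mathsf h}$. The other gains need a small correction to make the speeds exact. Let $\mathbf 1_a$ be the amplitude vector that is one in row $a$ and zero elsewhere.

**Lemma 8.** *For small rational $\eta$ and each $a\notin\{\mathsf h,\star\}$, there are computable gains $\gamma_a=\gamma_a^0+O(\eta)$, signals $w^a=O(\eta)$ and a number $\lambda_a=1+O(\eta)$ such that (5) maps $(\mathbf 1_a,w^a)$ to $\lambda_a(\mathbf 1_a,w^a)$ and, for every $b\ne a$,*

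$$
w^a_b\ne0,\qquad s_bM_b(0,w^a_b)=\lambda_a\,e^{-D_a(b)/15}. \tag{8}
$$

*Proof.* With amplitudes $\mathbf 1_a$, signals that have only the components $0$ and $a$ keep this property. Their update involves no signal gains other than $\gamma_a$, so we can treat each $a$ separately.

Let $\gamma_a$ range over a fixed closed cube of positive vectors centred at $\gamma_a^0$. On such signals with $|w|\le1$, consider

$$
w\longmapsto\frac{\eta\,\Phi(\mathbf 1_a,w)}{s_a\tau_a(1,w_a)}. \tag{9}
$$

The denominator lies in $[\frac12,2]$. By Lemma 5, this map and its Lipschitz constant in $(w,\gamma_a)$ are $O(\eta)$. It therefore has a unique fixed point $w^a$. Let $\lambda_a$ be the denominator at that point.

Call a function of $\gamma_a$ *small* if both it and its Lipschitz constant are $O(\eta)$. Then $w^a$ is small. So is $\lambda_a-1$, because $s_a\tau_a(1,0)=1$. Substituting in (9) gives, for $b\ne a$,

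$$
w^a_{b,0}/\eta=\alpha_a+\text{small},\qquad w^a_{b,a}/\eta=\beta_a\gamma_a(b)+\text{small}.
$$

By (6), equation (8) requires $w^a_{b,a}=w^a_{b,0}(1-\theta)/\theta$, where

$$
\theta=\mu_a^{-1}\big(\lambda_ae^{-D_a(b)/15}/s_b\big)=\theta_{ab}+\text{small}.
$$

This system has the form $\gamma_a=\gamma_a^0+\text{small}$. Its right-hand side is a contraction of the cube, so it has a solution. Both contractions are computable and have constant at most $\frac12$ for small $\eta$. Iterating them computes the solution to any precision. ∎

### B.2 The race

Let $T=\max_xt_x$, and call $d_x=15\log(T/t_x)$ the *deficit* of row $x$. A row with deficit zero *leads*. Since $t_x^+/t_x\in[\frac12,2]$, every deficit changes by at most $15\log4<21$ per layer.

From now on, we assume that at least two rows have deficit at most $21$ at layer one.

**Lemma 9.** *For small $\eta$, there are constants $C_0,c_0>0$, which may depend on $\eta$, such that the following hold at every layer $\ell\ge2$.*

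*(i) For $a\notin\{\mathsf h,\star\}$ and $b\ne a$, the next increment of $d_b-d_a$ differs from $D_a(b)$ by at most $C_0\sum_{x\ne a}e^{-(d_x-d_a)/30}$.*

*(ii) If $a\to b$ and $t_x\le\eta T$ for all $x\notin\{a,b\}$, the next increment of $d_a-d_b$ is at least $c_0$.*

*Proof.* (i) Put $\delta=\sum_{x\ne a}t_x/t_a$ and $\Delta=|w/t_a-w^a|$. Homogeneity gives

$$
\frac{w^+}{t_a^+}=\frac{\eta\,\Phi(t/t_a,\,w/t_a)}{s_a\tau_a(1,\,w_a/t_a)}.
$$

Comparing with (9) and using Lemma 5, we obtain $\Delta^+=O(\eta)(\Delta+\delta)$. Meanwhile $\delta^+\ge\delta/4$.

At layer one, $t_a\Delta=O(\eta T)$ and $t_a\delta\ge T/5$. By induction, $\Delta\le\delta$ at every layer. Lemmas 5 and 8 now give

$$
t_a^+/t_a=\lambda_a+O(\delta),\qquad t_b^+/t_b=\lambda_ae^{-D_a(b)/15}+O_\eta(\sqrt\delta)
$$

for small $\delta$. Taking logarithms proves (i) for small $\delta$. For other $\delta$ it holds because increments are bounded.

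(ii) The bounds $|w^+|=O(\eta)(T+|w|)$ and $T^+\ge T/2$ give, by induction and Lemma 5,

$$
|w|=O(\eta T),\qquad t_a^+=t_a+O(\eta T)\quad(a\ne\star). \tag{10}
$$

Let $\bar w^a=\Phi(\mathbf 1_a,0)$. This vanishes in row $a$. In each row $b\ne a$, it has norm at least $\alpha_a$ and share $\theta_{ab}+O(\eta)$. Since $\Phi(t,0)$ is linear in $t$, equations (5) and (10) imply, for $\ell\ge2$,

$$
w=\eta\sum_{a\ne\star}t_a\bar w^a+O(\eta t_\star+\eta^2T). \tag{11}
$$

Under the hypothesis of (ii), this becomes

$$
w_b=\eta t_a\bar w^a_b+O(\eta^2T),\qquad w_a=\eta t_b\bar w^b_a+O(\eta^2T).
$$

Suppose $T=t_a$. The signal in row $b$ has share $\theta_{ab}+O(\eta)$ and strength at least a constant times $\eta$. By (7), $t_b^+/t_b\ge1+c'\eta$ for some $c'>0$ independent of $\eta$. In row $a$, the Lipschitz property and (7) give

$$
t_a^+=s_a\tau_a(t_a,\eta t_b\bar w^b_a)+O(\eta^2t_a)\le\big(1+O(\eta^2)\big)t_a.
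$$

If $T=t_b$, the same argument with the roles exchanged gives $t_a^+/t_a\le1-c'\eta$ and $t_b^+/t_b\ge1-O(\eta^2)$. In both cases (ii) follows for small $\eta$. ∎

Say that $b$ *takes over from* $a$ at a given layer if $a\to b$, $d_b=0$ and $d_a\le21$. The next lemma describes the *phase* from one takeover to the next.

**Lemma 10.** *There are constants $E\ge22$ and $m_0$, depending only on the prior, with the following property. Suppose $a\notin\{\mathsf h,\star\}$ takes over from $a^-$ at a layer $\ell\ge2$, with deficits $d$. Let $a\to b$, and put $\bar d_x=d_x+d_bD_a(x)$. Suppose that, for some $m\ge m_0$,*

$$
d_x\ge m\quad(x\notin\{a^-,a\}),\qquad \bar d_x\ge m\quad(x\notin\{a,b\}),\qquad d_b\le e^{m/60}.
$$

*Then $a$ leads until $b$ takes over from it. At that layer, all deficits are within $E$ of $\bar d$.*

*Proof.* We choose a large constant $U$, and then $m_0$ large in terms of $U$. Constants in this proof may depend on the prior.

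First, apply Lemma 9(ii) to $a^-\to a$. The deficit of $a^-$ reaches $U$ within $U/c_0+1$ layers. All deficits move by $O_U(1)$ in this time, so the hypothesis of Lemma 9(ii) remains valid.

Second, let $d'$ be the resulting deficits, and put $\tilde d_x(i)=d'_x+iD_a(x)$. Let $J$ be the largest integer with $\tilde d_b(J)\ge U$, so that $J=d_b+O_U(1)$. For $0\le i\le J$,

$$
\tilde d_{a^-}(i)\ge U+i,\qquad\tilde d_b(i)\ge U+J-i,\qquad\tilde d_x(i)\ge m-O_U(1)\quad(x\notin\{a^-,a,b\}).
$$

The last bound holds at both ends of the range, and hence throughout it.

We claim that the true deficits stay within $1$ of $\tilde d(i)$. While they do, $a$ leads, and Lemma 9(i) bounds the accumulated error by

$$
C_0\sum_{i=0}^J\sum_{x\ne a}e^{-(\tilde d_x(i)-1)/30}=O(e^{-U/30})+O_U(e^{-m/60}).
$$

Our choices make this less than $1$, which proves the claim by induction.

Third, the deficit of $b$ is now at most $U+2$. Lemma 9(ii), applied to $a\to b$, gives $t_b\ge t_a$ within $O_U(1)$ further layers. The first such layer is a takeover. The total deviation from $\bar d$ is $O_U(1)$. ∎

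### B.3 Releasing the fast row

**Lemma 11.** *Let $\eta$ be small. Suppose that, at some layer $\ell\ge2$, we have $t_x\le\sqrt\eta\,t_{\mathsf h}$ for all $x\ne\mathsf h$. Then eventually $t_\star^+/t_\star\ge(1-\varepsilon)s_\star$, and $(t,w)/t_\star$ converges.*

*Proof.* While the hypothesis holds, (11) gives $w=\eta t_{\mathsf h}(\bar w^{\mathsf h}+O(\sqrt\eta))$, and (10) gives $t^+_{\mathsf h}/t_{\mathsf h}=1+O(\eta)$.

Each ordinary row $b\ne\mathsf h$ receives a signal with share $\theta_{\mathsf hb}+O(\sqrt\eta)$ and strength at least a constant times $\sqrt\eta$. By (7), the ratio $t_b/t_{\mathsf h}$ decreases.

Since $\gamma_{\mathsf h}(\star)=0$, all but a fraction $O(\sqrt\eta)$ of the signal in row $\star$ lies at frequency zero. Lemma 7 and uniform continuity of $M_\star$ on the simplex give $M_\star\ge0.6$. Hence $t_\star^+/t_\star\ge1.14$.

We therefore reach a layer with $t_\star\ge\sqrt\eta\,T$. At any such layer, $|w|=O(\sqrt\eta\,t_\star)$, so

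$$
t_\star^+/t_\star\ge s_\star g_\star-O(\sqrt\eta)\ge(1-\varepsilon)s_\star>1.7.
$$

Every ordinary amplitude grows by a factor of less than $1.5$ per layer. The condition $t_\star\ge\sqrt\eta\,T$ therefore persists, and $t/t_\star\to\mathbf 1_\star$.

Finally, $w/t_\star$ is updated by the map (9) with $a=\star$, acting on all signals of norm at most one, plus an error that tends to zero. That map is a contraction, so $w/t_\star$ converges. ∎

## C Proof that the race simulates a counter machine

A two-counter machine has three kinds of instruction. It can increment a counter, branch on whether a counter is zero and decrement it if not, or halt. For every recursively enumerable $\mathcal H$, some such machine halts from the counter values $(2^j,0)$ exactly when $j\in\mathcal H$ (Minsky, 1967). Fix one whose first instruction is not a halt.

### C.1 From counters to pours

We use four non-negative real registers $\xi_0,\dots,\xi_3$. A *pour* $\iota$ starts with a specified register $i(\iota)$ empty. It moves each register at a specified speed in $\{-1,0,1,2,4\}$, positive for the empty one. It stops when a register $i'$ of speed $-1$ empties, and control passes to a specified successor whose empty register is $i'$.

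After $\sigma$ machine steps, with counters $\mathsf c_1,\mathsf c_2$, the intended contents are

$$
\xi_0=3A\,4^\sigma,\qquad \xi_1=2A\,4^\sigma2^{\mathsf c_1},\qquad \xi_2=2A\,4^\sigma2^{\mathsf c_2},\qquad \xi_3=0, \tag{12}
$$

where $A$ is a large scale.

**Multiplication.** Drain $\xi_i$ while filling $\xi_3$ at speed $2$. Then drain $\xi_3$ while filling $\xi_i$ at speed $1$, $2$ or $4$. This multiplies $\xi_i$ by $2$, $4$ or $8$.

**Zero test.** Drain $\xi_0$ and $\xi_i$ together while filling $\xi_3$ at speed $1$. Register $i$ empties first exactly when $\mathsf c_i=0$. In either branch, a pour with the opposite speeds restores the registers.

A machine step performs its test, if it has one, and multiplies $\xi_0$ by $4$. It multiplies each of $\xi_1,\xi_2$ by $2$, $4$ or $8$, according to whether its counter decreases, stays the same or increases. This takes at most eight pours and preserves (12).

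### C.2 From pours to a speed table

There are four register rows $R_0,\dots,R_3$, whose deficits hold the register values. Each pour $\iota$ has an *entry* row $\mathsf e_\iota$, a *timer* row $\mathsf t_\iota$ and a *worker* row $\mathsf w_\iota$. The row $\mathsf h$ serves as the entry of the halting instruction.

*Pool* $i$ consists of the entries and workers of all pours with empty register $i$. We place $\mathsf h$ in pool $3$. Writing $i=i(\iota)$, the speeds of ordinary rows are as follows.

| Leader | Speed $-1$ | Positive speeds | Speed $0$ |
|---|---|---|---|
| $\mathsf e_\iota$ | $\mathsf t_\iota$ | $R_i$: $4$ | all others |
| $\mathsf t_\iota$ | $R_i$ | $\mathsf w_\iota$ and the entries of successors of $\iota$: $1$; other pool rows: $2$; other timers: $4$ | other registers |
| $R_i$ | pool $i$ | all other non-register rows: $1$ | other registers |
| $\mathsf w_\iota$ | registers drained by $\iota$ | registers filled by $\iota$: as in $\iota$ | all others |

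A pour that empties register $i'$ and has successor $\iota'$ is executed by the sequence of leaders

$$
\mathsf e_\iota\to\mathsf t_\iota\to R_i\to\mathsf w_\iota\to R_{i'}\to\mathsf e_{\iota'}.
$$

By the table, each arrow is an instance of the relation $\to$.

We first follow this sequence with the ideal update $d\mapsto\bar d$ of Lemma 10, starting with $\mathsf e_\iota$ and $R_i$ at deficit zero. Let $L$ be the deficit of $\mathsf t_\iota$, and suppose that every pool row has deficit at most $2L$. Call $\mathsf w_\iota$ and the entries of the successors of $\iota$ *favoured*. Each pool contains at most one favoured row.

1. The entry leads for time $L$, and $R_i$ reaches deficit $4L$.
2. The timer leads for time $4L$. Favoured rows end in $[4L,6L]$, and other pool rows end in $[8L,10L]$. Other timers end at $16L$ or more.
3. Register $R_i$ leads for a time in $[4L,6L]$, until $\mathsf w_\iota$ arrives. The rest of pool $i$ stays at least $2L$ behind. Favoured entries end in $[8L,12L]$, still at least $2L$ ahead of the rest of their pools.
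4. The worker leads and performs the pour on the registers.
5. Register $R_{i'}$ leads for a time in $[8L,12L]$, until $\mathsf e_{\iota'}$ arrives. The rest of pool $i'$ stays at least $2L$ behind.

At the end, every pool row has deficit at most $(10+6+12)L=28L$. Every ordinary non-register row other than $\mathsf e_{\iota'}$ has deficit at least $2L$. The next timer, which differs from $\mathsf t_\iota$, has deficit at least $16L$. The deficit of $\star$ has increased by at least $17\varepsilon L$.

### C.3 Proof of Theorem 2

Construct the prior (4) from this table. For input $j$, let $\mathsf c=2^j$ and $A=A_0(\mathsf c+1)$, where $A_0$ is a large integer that depends only on the prior.

Choose the integers $I_x$ so that the first entry leads at layer one, and the other deficits are within $1$ of the following values:

- $10$ for $R_3$;
- the values (12), with $\sigma=0$ and counters $(\mathsf c,0)$, for $R_0,R_1,R_2$;
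- $2A$ for all remaining rows.

By Lemma 4, such integers can be computed from $j$. This defines $X_j$. By (10), the first entry takes over from $R_3$ at layer two.

**The simulation is correct.** Number the executed pours $r=0,1,\dots$. We prove by induction that they are the pours of the ideal program, and that the following hold at the start of pour $r$.

(a) The entry of the pour takes over from the empty register. Its timer has deficit $L\ge A2^r$, and all pool rows have deficit at most $2L$.

(b) Every non-register row other than the entry has deficit at least $\varepsilon A2^r$.

(c) If the pour begins machine step $\sigma$, the deficits of $R_0,R_1,R_2$ are within $1\%$ of (12).

All three hold initially. Whenever Lemma 10 applies, a phase differs from its ideal update by at most $E$. Each ideal update is linear with bounded coefficients. A pour, or a whole machine step, therefore differs from the ideal operation on its actual starting values by $O(E)$.

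For large $A_0$, the five steps of Appendix C.2 leave the next timer at $15L$ or more, and all pool rows at $29L$ or less. This preserves (a). Their lower bounds also preserve (b).

Machine step $\sigma$ contributes a relative error $O(E/(A4^\sigma))$ to each of $\xi_0,\xi_1,\xi_2$. Ideal multiplications and tests do not change relative errors. Summing over $\sigma$ gives a total of $O(E/A)$, which proves (c).

In particular, the two registers in every test differ by at least $A4^\sigma/2$, and the test has the correct outcome. Every register meant to be non-empty also has deficit at least $A4^\sigma/2$ at the ends of phases.

It remains to check that Lemma 10 applies to each successive phase. During machine step $\sigma$ we have $r\le8\sigma+7$. The bounds above, which use only the errors of earlier phases, therefore give both margin conditions with

$$
m=\tfrac12\varepsilon A\,2^{r/4}.
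$$

The largest deficit starts below $4A2^{\mathsf c}$ and grows by a factor of at most $6$ per phase. The last condition of Lemma 10 thus follows from

$$
4A\,2^{\mathsf c}\,6^{5r+5}\le\exp\big(\varepsilon A\,2^{r/4}/120\big).
$$

For large $A_0$, this inequality and $m\ge m_0$ hold for all $r$ and $\mathsf c$. This completes the induction.

**The growth rates.** For small $\eta$, we have $S_{\max}=s_\star=2-\varepsilon$, attained on $B_\star$. Since $I_\star>0$, every $X_j$ excites the peak. By Lemma 4, $kv_\ell=\sum_xt_x+|w|$, which by (10) is comparable to $T$.

Suppose $j\notin\mathcal H$. The simulation continues for ever, and the leader is always ordinary. By (10), $T^+\le(1+O(\eta))T$. Hence, for small $\eta$,

$$
\frac{\overline\lambda(X_j)}{S_{\max}}\le\frac{1+O(\eta)}{2-\varepsilon}\le\frac12+\varepsilon .
$$

Row $R_3$ leads infinitely often, and then holds at least a fraction $1/(2k)$ of the total variance. Along another sequence of layers its deficit tends to infinity, so its fraction is eventually $O(\eta)$. For small $\eta$, the variance profile therefore does not converge.

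Suppose $j\in\mathcal H$. Then $\mathsf h$ takes over from $R_3$, with all other deficits at least $\varepsilon A/2$. Lemma 9(ii) gives $t_{R_3}\le\sqrt\eta\,t_{\mathsf h}$ within a number of layers that depends only on the prior. For large $A_0$, all remaining amplitudes stay below $\eta T$ during these layers. Lemma 11 now gives $\underline\lambda(X_j)\ge(1-\varepsilon)S_{\max}$. It also gives convergence of $(t,w)/t_\star$, and hence of the variance profile.

Dividing the prior by $2-\varepsilon$ sets $S_{\max}=1$ and leaves all variance profiles unchanged. ∎
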